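\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ASN}{\mathrm{ASN}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{When Can the Number of Applications of Less Effective Treatments Be Kept Finite?\\ A Criterion and a Classification of Rates}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when an adaptive design can keep the expected number of inferior allocations finite over an unlimited sequence of patients. The model has finitely many treatments and may be composite or nonparametric; we assume only a local bound on Kullback--Leibler divergences and a mild condition on ties. A finite expectation is possible under every parameter if and only if the responses to the best treatment, taken alone, give a consistent test that it is the best. Otherwise no rate below $\log n$ is attainable. We also classify all attainable rates: the optimal growth is bounded, logarithmic, arbitrarily slightly faster than logarithmic, or linear. The gap below $\log n$ has a finite-sample form with a sharp constant. If the best treatment is unique, all divergences are at most $D$, and a design makes at most $(1-\eps)D^{-1}\log n$ inferior allocations in expectation at a single large $n$, then it can be continued forever at a relative extra cost of at most $n^{-\eps/5}$. Consequences for sequential tests and their average sample number are derived.
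\end{abstract}

\section{Introduction}

The Sequential Probability Ratio Test ($\mathrm{SPRT}$) of \citet{Wald} ends an experiment as soon as the evidence suffices, and its merit is measured by the average sample number ($\ASN$). A comparison of treatments has a second cost, the number of patients who receive a treatment that is not the best. An adaptive design can reduce this cost by letting past responses guide the next allocation. One would like such a design to have two properties:
\begin{itemize}
\item The expected number of inferior allocations stays bounded, however long the study runs.
\item The best treatment is selected with a prescribed error probability and a small $\ASN$.
\end{itemize}

\citet{KJB} pursue both goals for two known densities whose assignment to two treatments is unknown. Their Method $\mathcal M$ has an unusual feature: it reads the responses to only one treatment, the one used most, and stays with that treatment while those responses support it. They ask what survives when the parameters are unknown and when there are more than two treatments. We answer these questions for general models, and the feature just described turns out to be the criterion.

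The two-hypothesis problem goes back to \citet{Feldman}. Finite bounds under partial knowledge of the means were obtained by \citet{LR84}, \citet{BPR} and \citet{GMS}. Without such knowledge, order $\log n$ inferior allocations are needed among $n$ patients \citep{LR85}. \citet{ATA} and \citet{GL} extended this lower bound to structured models. It rests on a \emph{confusing alternative}, that is, a second parameter under which the best treatment has the same response law but is no longer best. For finite models, the absence of such alternatives suffices for a finite bound; see \citet{JZ}. For general parameter sets, \citet{LM} gave a sufficient condition and a necessary one, and showed by examples that the cases in between are delicate.

The closest results concern greedy rules. \citet{SXZ} characterize the success of a greedy rule through a self-identifiability property. \citet{KBV} treat finite outcome spaces with deterministic feedback, and show that greedy maximum likelihood has bounded regret exactly when each action's own feedback determines the comparisons relevant to its optimality. In another direction, \citet{ANKJ} show that broad nonparametric classes force slightly more than logarithmic regret. Optimal logarithmic constants in general classes are studied by \citet{DS} and in the preprint \citet{Eval}. To our knowledge, these works give no necessary and sufficient condition for finiteness in a general model, and do not exclude optimal rates such as $\log\log n$ or $\sqrt{\log n}$.

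The present paper supplies the condition and excludes these rates. Theorem \ref{T:class} lists, for every model satisfying our two assumptions, all attainable growth rates. The classification is in the spirit of the universal learning rates of \citet{BHMHY}. Theorem \ref{T:local} determines the parts of a model on which a finite bound can be had, and Theorem \ref{T:as} settles almost sure finiteness, which is a strictly weaker requirement. Theorem \ref{T:finite} is a finite-sample version of the gap below $\log n$, with the best constant. The criterion differs from the absence of confusing alternatives. For integrable responses with a known best mean there are no such alternatives, yet even the rate $\log n$ is unattainable.

Our upper bounds use familiar devices, namely staying with a treatment while a test accepts it, and exploring in stages. The main new step is the converse. It turns an arbitrary allocation rule into a test that reads one stream only, by averaging out the other streams under the most favourable law in the model. Running an adaptive rule on artificial data is also the idea behind the lower bounds of \citet{SJR}.

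Section \ref{S:prelim} sets up the model and describes the allocation rule. Section \ref{S:main} contains the results and their proofs, Section \ref{S:ex} works out examples, and Section \ref{S:conc} concludes. Throughout, $C_\theta$ is a finite constant that may depend on the parameter and may change from line to line, and $\KL(p,q)$ is the Kullback--Leibler divergence.

\section{Preliminaries}\label{S:prelim}

There are $K\ge2$ treatments and an arbitrary parameter set $\Theta$. Under $\theta$, treatment $b$ produces an i.i.d.\ stream with density $f_{\theta,b}$, and the streams are independent. Densities are taken with respect to a $\sigma$-finite measure on a countably generated $\sigma$-field. Each $\theta$ specifies a nonempty set $A(\theta)$ of best treatments, and the others are inferior. The usual choice is the set of treatments with the largest mean.

\subsection{Adaptive Sequential Procedure}

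A \emph{rule} chooses each patient's treatment from the earlier allocations and responses, possibly with randomization. Let $N_n$ be the number of inferior allocations among the first $n$ patients, and put
\[
R_\theta(n)=\E_\theta N_n,\qquad 1\le n\le\infty .
\]
A function $g:\mathbb N\to[1,\infty)$ is an \emph{attainable rate} if a single rule has $R_\theta(n)\le C_\theta\,g(n)$ for all $\theta$ and $n$. When treatments are ranked by their means, the regret and $R_\theta(n)$ agree up to factors depending on $\theta$, so they have the same attainable rates.

Tests may be randomized, and the value $1$ means acceptance. For a nonempty set $S$ of treatments, an \emph{$S$-test of length $n$} uses only the first $n$ responses to each treatment in $S$. Write
\[
G^S=\{\theta:A(\theta)=S\},\qquad B^S=\{\theta:S\not\subset A(\theta)\}.
\]
An \emph{exhaustion} is an increasing sequence of sets with union $\Theta$.

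\begin{assumption}\label{A1}
There are an exhaustion $(\Theta_j)$ and finite constants $D_j$ such that $\KL(f_{\theta,b},f_{\theta',b})\le D_j$ for all $\theta,\theta'\in\Theta_j$ and all $b$.
\end{assumption}

\begin{assumption}\label{A2}
For each $S$ there are $S$-tests $\chi^S_n$ of length $n$ whose acceptance probability tends to $1$ if $A(\theta)=S$, and to $0$ if $S$ contains both a best and an inferior treatment.
\end{assumption}

\begin{Remark}\label{R:ass}
Assumption \ref{A1} holds for every subset of a regular exponential family, and for every countable model with finite divergences. Assumption \ref{A2} is automatic if the best treatment is always unique: accept exactly when $|S|=1$. It also holds if treatments are ranked by their means and each response law has a finite moment of some order $p>1$, which may depend on $\theta$. In that case accept when the sample means in $S$ differ by at most $1/\log(n+1)$, and apply the Marcinkiewicz--Zygmund strong law.
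\end{Remark}

We use two standard facts. First, if each of $v$ independent decisions errs with probability at most $1/4$, then by Hoeffding's inequality the most frequent decision errs with probability at most $e^{-v/8}$. Suppose that decisions based on $n$ responses per treatment err under $\theta$ with probability at most $1/4$ for all large $n$. Voting over $\lfloor\sqrt n\rfloor$ blocks of length $\lfloor\sqrt n\rfloor$ gives \emph{amplified} decisions with
\begin{equation}\label{E:amp}
\PP_\theta(\text{error at length }n)\le C_\theta\,e^{-\sqrt n/8}.
\end{equation}

Second, let a sequential experiment of bounded length take $M_b$ responses from treatment $b$ and report a value $Z\in[0,1]$. If $P$ and $Q$ are its laws under densities $(p_b)$ and $(q_b)$, the chain rule and data processing give
\begin{equation}\label{E:com}
\sum_b \E_P[M_b]\,\KL(p_b,q_b)\ \ge\ \E_P[Z]\log\frac1{\E_Q[Z]}-\log2 ;
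\end{equation}
see \citet{GMS}. For an indicator $Z$, this also holds at almost surely finite stopping times \citep[Lemma 1]{KCG}.

\subsection{Three Testing Properties}

The following properties concern only tests of fixed sample size.

\begin{definition}\label{D:main}
\leavevmode
\begin{enumerate}
\item[(i)] A set $\Theta_0\subset\Theta$ is \emph{self-certifying} if, for each $S$, there are $S$-tests of length $n$ whose acceptance probability tends to $1$ at every $\theta\in G^S\cap\Theta_0$ and to $0$ at every $\theta\in B^S$.
\item[(ii)] The model is \emph{exponentially certifying} if there are an exhaustion $(\Theta'_j)$ and finite constants $1\le c_1\le c_2\le\cdots$ with the following property. For each $S$ and each $i\le j$ there are an integer $k\ge0$ and a test that uses finitely many responses from $S$ and $k$ responses to each other treatment. The test accepts with probability at least $3/4$ on $G^S\cap\Theta'_i$ and at most $\frac1{16}e^{-k/c_i}$ on $B^S\cap\Theta'_j$.
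\item[(iii)] The model is \emph{discernible} if there are estimators $\hat A_n$, based on $n$ responses to every treatment, with $\PP_\theta(\hat A_n=A(\theta))\to1$ for all $\theta$.
\end{enumerate}
\end{definition}

When the best treatment is unique, $\Theta$ is self-certifying exactly when, for each $b$, the hypothesis ``$b$ is best'' has a consistent test based on stream $b$ alone. No uniformity and no rate of convergence is required. In (ii), the essential point is that $c_i$ does not depend on $j$.

\subsection{Method $\mathcal M^*$}

Let $\Theta_0$ be self-certifying, and let $\psi^S_m$ be the amplified versions of its tests. The method consists of rounds $r=1,2,\ldots$. Round $r$ goes through the nonempty sets $S$ in a fixed order and performs the following \emph{run} for each.
\begin{enumerate}
\item[(i)] Give each treatment in $S$ to $r$ new patients, and put $m=r$.
\item[(ii)] Apply $\psi^S_m$ to the responses of this run. If it accepts, give each treatment in $S$ to one more patient, increase $m$ by one, and repeat this step.
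\item[(iii)] If it rejects, end the run.
\end{enumerate}
A run may continue forever, in which case later runs are never reached.

\section{Main Results}\label{S:main}

\subsection{Upper bounds for the expected number of inferior allocations}

Neither assumption is needed in this subsection.

\begin{lemma}[Finite moments]\label{L:finite}
Let $\Theta_0$ be self-certifying. Let $Y_r$ be the number of inferior allocations in round $r$, and $\eta_r$ the probability that this round ends, both given that it is reached. Then $(\E_\theta Y_r^p)^{1/p}\le C_{\theta,p}\,r$ for all $\theta\in\Theta$ and $p\ge1$. For $\theta\in\Theta_0$ we have $\eta_r\to0$, and under Method $\mathcal M^*$ all moments of $N_\infty$ are finite.
\end{lemma}

\begin{proof}
Only runs with $\theta\in B^S$ contribute to $Y_r$. If such a run ends at $m=T$, it contributes at most $KT$. By \eqref{E:amp}, for $m\ge r$,
\[
\PP_\theta(T>m)\le\PP_\theta(\psi^S_m=1)\le C_\theta e^{-\sqrt m/8}.
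\]
There are fewer than $2^K$ runs in a round, so the moment bound follows.

If $\theta\in\Theta_0$ and the round ends, then the run for $S=A(\theta)$ has ended. Hence $\eta_r\le C_\theta\sum_{m\ge r}e^{-\sqrt m/8}$. Rounds use fresh responses, so with $\eta_0=1$, Minkowski's inequality gives
\[
(\E_\theta N_\infty^p)^{1/p}\le C_{\theta,p}\sum_{r\ge1}r\,\eta_{r-1}^{1/p}<\infty.\qedhere
\]
\end{proof}

\begin{lemma}[Logarithmic and nearly logarithmic rates]\label{L:log}
\leavevmode
\begin{enumerate}
\item[(a)] In a discernible model, every $g$ with $g(n)/\log n\to\infty$ is attainable.
\item[(b)] An exponentially certifying model is discernible, and some rule has $R_\theta(n)=O(\log n)$ for every $\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both rules work in stages indexed by $x=1,2,4,\ldots$, each using fresh responses. Sums over $x$ below run over these values.

(a) Put $h(x)=\lceil\inf\{g(n)/\log n: n\ge2,\ 2\log n\ge x\}\rceil$. This function increases to infinity, and $h(2\log n)\le1+g(n)/\log n$. In stage $x$, take $8x$ blocks of $h(x)$ responses to every treatment and compute $\hat A_{h(x)}$ on each block. Give a member of the most frequent estimate to the next $\lceil e^x\rceil$ patients.

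For large $x$ the vote errs with probability at most $e^{-x}$. The stage therefore makes at most $C_\theta\,xh(x)$ inferior allocations in expectation. A stage $x\ge2$ starts within the first $n$ patients only if $x\le2\log n$. Hence $R_\theta(n)=O(h(2\log n)\log n)=O(g(n))$.

(b) Take the tests of Definition \ref{D:main}(ii) with $i=j$, let $j$ grow slowly with the available sample size, and amplify. With probability tending to one, $A(\theta)$ is accepted and every set not contained in it is rejected. A largest accepted set is thus a consistent estimator, and the model is discernible.

Now consider the test for $(S,i,j)$, and put $\ell=\log4+k/c_i$. Take $v=\lceil2x/\ell\rceil\le3x$ independent copies and accept if more than half accept. On $B^S\cap\Theta'_j$ this has probability at most
\[
2^v\big(\tfrac1{16}e^{-k/c_i}\big)^{v/2}=e^{-v\ell/2}\le e^{-x}.
\]
On $G^S\cap\Theta_i'$ the vote rejects with probability at most $e^{-x/(4\ell)}$. It uses $vk\le2c_ix+k$ responses to each treatment outside $S$.

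Let $j(x)$ be the largest $j\le x$ such that all the original tests with indices at most $j$ have $4\ell\le\sqrt x$ and use at most $x$ responses per treatment. Put $j(x)=0$ if there is no such $j$. Then $j(x)\to\infty$. Stage $x$ has three steps.
\begin{enumerate}
\item[1.] Take $x$ responses to every treatment and compute the amplified estimate $\hat S$ of $A(\theta)$.
\item[2.] Carry out the votes for $(\hat S,i,j(x))$, $i=1,\ldots,j(x)$, on fresh responses, until one accepts.
\item[3.] If one accepts, give a member of $\hat S$ to the next $\lceil e^x\rceil$ patients.
\end{enumerate}
Fix $\theta\in\Theta'_i$ and take $x$ with $j(x)\ge i$; the finitely many earlier stages have bounded length. Outside an event of probability at most $\eps_x=C_\theta e^{-\sqrt x/8}$, we have $\hat S=A(\theta)$ and one of the first $i$ votes accepts. Step 2 then makes at most $Ki(2c_i+1)x$ inferior allocations, and it never makes more than $3Kx^3$. Step 3 makes at most $j(x)e^{-x}\lceil e^x\rceil\le2x$ in expectation. The expected cost of the stage is therefore at most $C_\theta x$.

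A stage $x>2\log n$ starts within the first $n$ patients only if stage $x/2$ omitted step 3. As the stages are independent,
\[
R_\theta(n)\le C_\theta+C_\theta\sum_{x\le2\log n}x+C_\theta\sum_x x\,\eps_{x/2}=O(\log n).\qedhere
\]
\end{proof}

\subsection{Removing the inferior responses from a rule}

The next lemma shows that a small number of responses from outside $S$ can be dispensed with altogether.

\begin{lemma}[Removal]\label{L:remove}
Let a sequential experiment use at most $n$ responses, of which $M$ come from outside $S$, and let it report $Z\in[0,1]$. Write $X_S$ for the first $n$ entries of the streams in $S$. Given $\Theta'\subset\Theta$, $k>0$ and $z\in(0,1)$, there is an $S$-test $\psi$ of length $n$ with the following properties.
\begin{enumerate}
\item[(a)] For $\theta\in\Theta'$, it accepts whenever $\E_\theta[M\mid X_S]<k$ and $\E_\theta[Z\mid X_S]>z$.
\item[(b)] If $\theta\in\Theta$ satisfies $\KL(f_{\vartheta,b},f_{\theta,b})\le D$ for all $\vartheta\in\Theta'$ and all $b$, then
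\[
\PP_\theta(\psi=1)\le\exp\Big(\frac{Dk+\log2}{z}\Big)\,\E_\theta Z .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\E^x_\vartheta$ denote expectation when the streams in $S$ are frozen at $x$ and the others are drawn under $\vartheta$. The streams are independent, so $\E^{X_S}_\theta$ is a version of $\E_\theta[\,\cdot\mid X_S]$. Define
\[
\psi(x)=1\iff \text{some $\vartheta\in\Theta'$ has }\ \E^x_\vartheta M<k\ \text{ and }\ \E^x_\vartheta Z>z .
\]
Both expectations are continuous functions of $(f_{\vartheta,b})_b$ in $L^1$, which is separable, and the inequalities are strict. Hence $\vartheta$ may be restricted to a fixed countable set, and $\psi$ is measurable. Taking $\vartheta=\theta$ gives (a).

Suppose that $\psi(x)=1$, with witness $\vartheta$. With $x$ frozen, we have a sequential experiment on the treatments outside $S$. Applying \eqref{E:com} to it gives
\[
Dk\ \ge\ z\log\frac1{\E^x_\theta Z}-\log2 .
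\]
Thus $\E^x_\theta Z\ge\exp\{-(Dk+\log2)/z\}$ for every $x$ with $\psi(x)=1$. Integrating over $x$ under $\theta$ proves (b).
\end{proof}

We mostly apply the lemma to the first $n$ steps of a rule, with $0<k<n$, $Z=1-M/n$ and $z=1-k/n$. The two conditions in (a) then coincide. If all divergences within $\Theta'$ are at most $D$, Markov's inequality and (b) give, for $\theta\in\Theta'$,
\begin{align}
\PP_\theta(\psi=0)&\le \frac{R_\theta(n)}k &&\text{if }A(\theta)=S,\label{E:miss}\\
\PP_\theta(\psi=1)&\le \exp\Big(\frac{Dk+\log2}{1-k/n}\Big)\frac{R_\theta(n)}n &&\text{if }A(\theta)\cap S=\emptyset.\label{E:size}
\end{align}

\begin{lemma}[Sub-logarithmic rates force self-certification]\label{L:gap}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $g\ge1$. Suppose that, along some infinite set of values of $n$, we have $g(n)/\log n\to0$, $R_\theta(n)=O(g(n))$ for every $\theta\in\Theta_0$, and $R_\theta(n)=O(\sqrt n)$ for every $\theta\in\Theta$. Then $\Theta_0$ is self-certifying.
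\end{lemma}

\begin{proof}
Work along the given set and put $k_n=\sqrt{g(n)\log n}$, so that $g(n)=o(k_n)$ and $k_n=o(\log n)$. Choose $j(n)\to\infty$ so slowly that $D_{j(n)}k_n=o(\log n)$. Let $\psi_n$ be the test in \eqref{E:miss}--\eqref{E:size} with $k=k_n$ and $\Theta'=\Theta_{j(n)}$. Every $\theta$ eventually belongs to $\Theta_{j(n)}$.

On $G^S\cap\Theta_0$, the rejection probability of $\psi_n$ is $O(g(n)/k_n)$, which tends to $0$. If $A(\theta)\cap S=\emptyset$, its acceptance probability is at most $n^{-1/2+o(1)}$. At the remaining points of $B^S$, the acceptance probability of $\chi^S_n$ tends to $0$. The products $\psi_n\chi^S_n$ are therefore the required tests. For other lengths, use the longest of these tests that fits.
\end{proof}

\subsection{Classification of the attainable rates}

\begin{theorem}[Classification]\label{T:class}
Under Assumptions \ref{A1} and \ref{A2}, every model belongs to exactly one of the following classes.
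\begin{center}
\begin{tabular}{cll}
\toprule
Class & Testing property of $\Theta$ & $g$ is attainable exactly when\\
\midrule
I & self-certifying & always\\
II & exponentially certifying, not self-certifying & $\liminf g(n)/\log n>0$\\
III & discernible, not exponentially certifying & $g(n)/\log n\to\infty$\\
IV & not discernible & $\liminf g(n)/n>0$\\
\bottomrule
\end{tabular}
\end{center}
In particular, the following are equivalent: $\Theta$ is self-certifying; some rate $g=o(\log n)$ is attainable; some rule has $\E_\theta N_\infty<\infty$ for all $\theta$; some rule has $\E_\theta N_\infty^p<\infty$ for all $\theta$ and all $p\ge1$.
\end{theorem}

\begin{proof}
The listed rates are attainable by Lemmas \ref{L:finite} and \ref{L:log} and the bound $N_n\le n$. Conversely, let a rule attain $g$. We prove three implications.

\emph{Step 1: if $\liminf g(n)/\log n=0$, then $\Theta$ is self-certifying.} This is Lemma \ref{L:gap} with $\Theta_0=\Theta$.

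\emph{Step 2: if $\liminf g(n)/\log n<\infty$, then the model is exponentially certifying.} Choose $L\ge1$ such that $g(n)\le L\log n$ for infinitely many $n$. Let $\Theta'_j$ consist of those $\theta$ for which $R_\theta(n)\le jg(n)$ for all $n$, and for which every $\chi^S_m$ with $m\ge j$ errs with probability at most $1/4$ in the cases specified by Assumption \ref{A2}. These sets form an exhaustion.

Fix $S$ and $i\le j$. Take a large $n$ with $g(n)\le L\log n$, and put $k=\lceil8iL\log n\rceil$. Voting over enough copies of $\chi^S_j$ gives an $S$-test $\chi$ with error at most $1/n$ on $\Theta'_j$. Accept if $\chi$ accepts and the rule allocates at most $k$ of its first $n$ patients outside $S$. This can be decided from $k$ responses to each treatment outside $S$.

On $G^S\cap\Theta'_i$, Markov's inequality shows that the acceptance probability is at least $7/8-1/n\ge3/4$. On $B^S\cap\Theta'_j$, distinguish whether or not $S$ meets $A(\theta)$. For large $n$ the acceptance probability is at most
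\[
\max\Big\{\frac1n,\ \frac{jL\log n}{n-k}\Big\}\le\frac{n^{-1/2}}{16}\le\frac1{16}\,e^{-k/(18iL)}.
\]
Thus $c_i=18iL$ works for all $j$.

\emph{Step 3: if $\liminf g(n)/n=0$, then the model is discernible.} The first $n$ steps of the rule can be simulated from $n$ responses to each treatment. The treatment $\hat a$ that it uses most is inferior with probability at most $KR_\theta(n)/n$. This tends to $0$ along a subsequence not depending on $\theta$. Along that subsequence, a largest set $S\ni\hat a$ with $\chi^S_n=1$ is a consistent estimator of $A(\theta)$. For other sample sizes, use the latest estimator that fits.

These steps exclude all unlisted rates. A self-certifying model attains $g=1$, so it is exponentially certifying by Step 2. An exponentially certifying model is discernible by Lemma \ref{L:log}. The four classes therefore partition all models. The last assertion follows from Step 1 and Lemma \ref{L:finite}.
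\end{proof}

Many models permit a finite bound at some parameters and not at others. To discuss this we must exclude rules that simply bet on one treatment. Following \citet{LR85}, call a rule \emph{uniformly good} if $R_\theta(n)=o(n^\alpha)$ for all $\theta\in\Theta$ and all $\alpha>0$.

\begin{theorem}[Finiteness on part of a model]\label{T:local}
Let Assumptions \ref{A1} and \ref{A2} hold, let the model be discernible, and let $\Theta_0\subset\Theta$. Some uniformly good rule has $R_\theta(\infty)<\infty$ for all $\theta\in\Theta_0$ if and only if $\Theta_0$ is self-certifying. In that case, any rule that attains a nondecreasing rate $g$ can be modified so that its new expected counts $R'_\theta$ satisfy
\[
R'_\theta(\infty)<\infty\quad(\theta\in\Theta_0),\qquad R'_\theta(n)\le R_\theta(n)+C_\theta\log^2g(n)\quad(\theta\in\Theta).
\]
\end{theorem}

\begin{proof}
Necessity is Lemma \ref{L:gap} with $g=1$. For the modification we may assume that $g$ is unbounded. Let $n_r$ be the number of integers $n\ge1$ with $g(n)\le2^r$, for $r\ge1$, and put $n_0=0$. When the given rule has treated $n_r$ patients, interrupt it and insert round $r$ of Method $\mathcal M^*$. The given rule ignores the responses in these rounds, so it is independent of them.

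Round $r$ starts within the first $n$ patients only if $2^r<g(n)$. Since $\E_\theta Y_r\le C_\theta r$, the second bound follows.

Now let $\theta\in\Theta_0$. Steps $n_{r-1}+1,\ldots,n_r$ of the given rule, and round $r$, are reached only if all earlier rounds have ended. Since $\eta_r\to0$, this has probability $\eta_1\cdots\eta_{r-1}\le C_\theta4^{-r}$. Hence
\[
R'_\theta(\infty)\le C_\theta\sum_{r\ge1}4^{-r}(2^r+r)<\infty .
\]
Sufficiency follows by modifying the rule of Lemma \ref{L:log}(a) for $g(n)=\log^2(n+2)$.
\end{proof}

\begin{Remark}
For a rule with logarithmic rate, the extra cost is $O((\log\log n)^2)$. Finiteness on $\Theta_0$ is therefore obtained without increasing the coefficient of $\log n$ at any parameter.
\end{Remark}

\begin{theorem}[Almost sure finiteness]\label{T:as}
Under Assumptions \ref{A1} and \ref{A2}, some rule has $\PP_\theta(N_\infty<\infty)=1$ for all $\theta$ if and only if $\Theta$ is a countable union of self-certifying sets.
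\end{theorem}

\begin{proof}
Given countably many self-certifying sets, arrange all the rounds of their respective methods in one sequence and perform them in that order. By Lemma \ref{L:finite}, each round makes finitely many inferior allocations almost surely. For each $\theta$, the sequence contains rounds whose probability of ending is arbitrarily small. So almost surely only finitely many rounds are reached.

Conversely, given such a rule, the sets $U_k=\{\theta\in\Theta_k:\PP_\theta(N_\infty\le k)\ge0.9\}$ cover $\Theta$. Fix $k$ and $S$. Follow the rule for $n$ patients, but abandon the experiment just before a $(k+1)$st allocation outside $S$. Let $Z$ indicate that it is not abandoned. Apply Lemma \ref{L:remove} with $\Theta'=\Theta_k$, with $k+1$ in place of $k$, and with $z=1/2$.

On $G^S\cap U_k$ we have $\E_\theta Z\ge0.9$, so the test accepts with probability at least $0.8$. If $A(\theta)\cap S=\emptyset$, then $\E_\theta Z\le\PP_\theta(N_\infty\ge n-k)\to0$. As $\theta\in\Theta_j$ for some $j\ge k$, part (b) shows that the acceptance probability tends to $0$. Multiplying by $\chi^S_n$ and amplifying shows that $U_k$ is self-certifying.
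\end{proof}

\subsection{A finite-sample form of the gap}

When the divergences are bounded, good performance at one sample size already controls the whole future.

\begin{theorem}[One sample size suffices]\label{T:finite}
For every $D>0$ and $\eps\in(0,1)$ there is an $n_0$, depending only on $D$ and $\eps$, with the following property. Suppose that the best treatment is always unique, and that $\KL(f_{\theta,b},f_{\theta',b})\le D$ for all $\theta,\theta',b$. If a rule satisfies
\begin{equation}\label{E:one}
\sup_\theta R_\theta(n)\le(1-\eps)\frac{\log n}D
\end{equation}
for a single $n\ge n_0$, then some rule agrees with it on the first $n$ patients and has
\[
R'_\theta(\infty)\le(1+n^{-\eps/5})\,R_\theta(n)\qquad\text{for every }\theta .
\]
\end{theorem}

\begin{proof}
All implied constants depend only on $D$ and $\eps$. Put $m=\lceil n^{1-\eps/4}\rceil$ and $k=(1-\eps/2)D^{-1}\log n$. For each treatment $b$, let $\psi^b$ be the test in \eqref{E:miss}--\eqref{E:size} for the first $m$ steps of the rule, with $S=\{b\}$ and $\Theta'=\Theta$. If $b$ is best, then
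\[
\PP_\theta(\psi^b=1)\ge1-\frac{1-\eps}{1-\eps/2}\ge\frac\eps2 .
\]
If $b$ is inferior, then $\PP_\theta(\psi^b=1)=O(n^{-\eps/4}\log n)$, which is at most $\eps/4$ for large $n$.

The new rule repeats the following cycle with fresh patients. Apply the given rule to $n$ patients, and let $b$ be the treatment used most. Then give $b$ to successive blocks of $m$ patients, and let $\xi_1,\xi_2,\ldots$ be the values of $\psi^b$ on these blocks. End the cycle at the first $L$ for which
\[
W_L:=\sum_{l\le L}\Big(\xi_l-\frac{3\eps}8\Big)\le-w,\qquad w=\frac{\log n}\eps .
\]

If $b$ is best, the increments of $W$ have mean at least $\eps/8$ and lie in an interval of length one. By Hoeffding's lemma, $e^{-\eps W_L}$ is a supermartingale. The cycle therefore ends with probability at most $e^{-\eps w}=1/n$.

If $b$ is inferior, the increments have mean at most $-\eps/8$. By Wald's identity, the expected number of blocks is at most $8(w+1)/\eps$. An inferior choice of $b$ forces $N_n\ge n/2$, so it has probability at most $2R_\theta(n)/n$.

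Each cycle is thus the last with probability at least $1-(2R_\theta(n)+1)/n$. The cycles are independent, and so
\[
R'_\theta(\infty)\le R_\theta(n)\,\frac{1+16m(w+1)/(\eps n)}{1-(2R_\theta(n)+1)/n}
=R_\theta(n)\big(1+O(n^{-\eps/4}\log n)\big).
\]
This gives the claim for large $n$.
\end{proof}

\begin{Remark}[Sharpness]
The factor $1-\eps$ in \eqref{E:one} cannot be replaced by $1+\eps$. Take two normal treatments with unit variance and mean vector $(0,-\mu)$ or $(0,\mu)$, where $\mu>0$ and $2\mu^2=D$. Use treatment 2 until its log-likelihood ratio for $-\mu$ against $\mu$ reaches $\log n$, and use treatment 1 afterwards. Then $R_\theta(n)$ is at most $D^{-1}\log n+O(1)$ under the first parameter and at most $1$ under the second. Stream 1 has the same law under both, so the model is not self-certifying, and no rule has $R_\theta(\infty)<\infty$ under both.
\end{Remark}

\subsection{Stopping Rule}

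We now add a terminal decision. In this subsection the best treatment $a(\theta)$ is unique. A procedure is \emph{$\delta$-correct} if, under every $\theta$, it stops almost surely and selects $a(\theta)$ with probability at least $1-\delta$. Let $N$ be its number of inferior allocations.

\begin{corollary}[One error level suffices]\label{C:test}
Let all divergences be at most $D$, let $\eps\in(0,1)$, and let $\delta$ be smaller than a positive constant depending only on $D$ and $\eps$. Suppose that a $\delta$-correct procedure has $\E_\theta N\le(1-\eps)D^{-1}\log(1/\delta)$ for all $\theta$. Then for every $\delta'>0$ there is a $\delta'$-correct procedure with
\[
\E_\theta N'\le\E_\theta N+2\qquad\text{for all }\theta,
\]
and with $\sup_\theta\ASN=O(\log(1/\delta'))$ as $\delta'\to0$.
\end{corollary}

\begin{proof}
After the procedure stops, keep giving the selected treatment. With $n=\lfloor1/\delta\rfloor$, this rule has $R_\theta(n)\le\E_\theta N+1$, so it satisfies \eqref{E:one} with $\eps/2$ in place of $\eps$. For small $\delta$, Theorem \ref{T:finite} gives a rule with $R'_\theta(\infty)\le\E_\theta N+2$ and at most two cycles in expectation.

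Stop that rule when a cycle first survives $L$ blocks, and select the treatment in use. By Hoeffding's inequality, a cycle on an inferior treatment survives $L$ blocks with probability exponentially small in $L$, uniformly in $\theta$. Some $L=O(\log(1/\delta'))$ therefore gives error at most $\delta'$, and $\ASN\le2(n+Lm)$.
\end{proof}

The next result compares the $\ASN$ with that of a test on a single stream, as \citet{KJB} do for simple hypotheses. With $a=a(\theta)$, put
\[
I(\theta)=\inf\{\KL(f_{\theta,a},f_{\theta',a}):a(\theta')\ne a\}.
\]

\begin{theorem}[Efficiency of the selection procedure]\label{T:asn}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\Theta$ be self-certifying. For each $b$, let $T_b$ be a stopping time of stream $b$ that is almost surely finite when $b$ is best, and finite with probability at most $\delta/K$ when $b$ is inferior. Stop Method $\mathcal M^*$ as soon as some $b$ has been used $T_b$ times, and select $b$. This procedure is $\delta$-correct, and
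\[
\E_\theta N\le C_\theta,\qquad \ASN\le\E_\theta T_{a(\theta)}+C_\theta ,
\]
where $C_\theta$ does not depend on $\delta$.
\item[(b)] Under Assumption \ref{A1}, any $\delta$-correct procedures with $\E_\theta N=o(\log(1/\delta))$ satisfy
\[
\liminf_{\delta\to0}\frac{\ASN}{\log(1/\delta)}\ge\frac1{I(\theta)}.
\]
\item[(c)] For normal responses with unit variance, and any set of mean vectors on which $I(\theta)>0$ everywhere, the procedure in (a) can be chosen to attain this bound at every $\theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The error bound is a union bound. The best treatment is used at most $T_{a(\theta)}$ times and the others at most $N_\infty$ times in all, so Lemma \ref{L:finite} applies.

(b) Fix $\theta'$ with $a(\theta')\ne a$, and apply \eqref{E:com} to the indicator of selecting $a$:
\[
\ASN\cdot\KL(f_{\theta,a},f_{\theta',a})+\E_\theta N\cdot\max_b\KL(f_{\theta,b},f_{\theta',b})\ge(1-\delta)\log(1/\delta)-\log2 .
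\]
Divide by $\log(1/\delta)$, let $\delta\to0$, and optimize over $\theta'$.

(c) Let $d_b(x)$ be the distance from $x$ to the set of means that $b$ can have when inferior, and let $\bar X_{b,n}$ be the sample mean of stream $b$. Under $\theta$, the mean of the best treatment is at distance $d=\sqrt{2I(\theta)}>0$ from its set. The tests that accept when $d_b(\bar X_{b,n})>n^{-1/4}$ show that $\Theta$ is self-certifying. Let $T_b$ be the first $n$ with
\[
d_b(\bar X_{b,n})\ge\rho_n:=\frac1n\sqrt{(n+1)\{\log(n+1)+2\log(K/\delta)\}} .
\]
A normal sample mean ever deviates from its expectation by $\rho_n$ with probability at most $\delta/K$ \citep{Robbins}, so $T_b$ has the error probability required in (a).

Fix $\eta>0$. For small $\delta$ and all $n\ge2(1+\eta)d^{-2}\log(K/\delta)$, we have $\rho_n\le d(1+\eta/2)^{-1/2}$. For these $n$, the normal tail bound gives $\PP_\theta(T_a>n)\le2e^{-cn}$, with $c>0$ independent of $\delta$. Hence $\E_\theta T_a\le(1+\eta+o(1))\log(1/\delta)/I(\theta)$. Now let $\eta\to0$.
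\end{proof}

\section{Examples}\label{S:ex}

Treatments are ranked by their means in the examples below, which exhibit Classes I, II and III. Class IV occurs, for instance, when two parameters have the same response laws but different best treatments, as can happen with a surrogate endpoint.

\subsection{Parametric Models}

Let $\Theta$ be a $\sigma$-compact metric space. Suppose that $\theta\mapsto f_{\theta,b}$ is continuous in $L^1$, the means are continuous, the variances are finite, and the divergences are bounded on compact sets. Both assumptions then hold, and the model is discernible. A \emph{confusing alternative} to $\theta$ is a $\theta'\in B^{A(\theta)}$ with $f_{\theta',b}=f_{\theta,b}$ for all $b\in A(\theta)$.

\begin{corollary}\label{C:par}
In such a model, a $\sigma$-compact set $\Theta_0$ is self-certifying if and only if none of its points has a confusing alternative.
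\end{corollary}

\begin{proof}
Necessity is clear. For sufficiency, fix $S$. The set $B^S$ is open, and $G^S$ is the intersection of an open and a closed set. Hence $G^S\cap\Theta_0$ and $B^S$ are increasing unions of compact sets $U_j$ and $V_j$.

Consider the joint law of one response to each treatment in $S$. Over $U_j$ and $V_j$ these laws form disjoint compact sets, at some total variation distance $d>0$. Cover each set by finitely many balls of radius $d/4$ centred in it. For a ball from each cover, some event has probabilities that differ between the two balls by at least $d/2$. Its frequency distinguishes the balls with uniformly vanishing error. Accept if some ball of the first cover wins against all balls of the second. For a suitable length $n_j$, this test errs with probability at most $1/j$ on $U_j\cup V_j$. Now let $j$ grow slowly with the length.
\end{proof}

For normal responses with known variance and a semialgebraic set of mean vectors, the points without a confusing alternative form a semialgebraic set, which is $\sigma$-compact. By Theorem \ref{T:local}, one uniformly good rule is finite at all of them, and no uniformly good rule is finite anywhere else. This includes points whose alternatives come arbitrarily close to being confusing, the delicate case of \citet{LM}. With unrestricted normal means, confusing alternatives exist and the rate $\log n$ is attainable \citep{LR85}, so the model is in Class II.

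\subsection{A Known Threshold}

Suppose that the responses are integrable, the best mean exceeds a known value $c$, and all inferior means are below $c$. Accept $S$ when all its sample means exceed $c$. By the law of large numbers, $\Theta$ is self-certifying. By Lemma \ref{L:finite}, Method $\mathcal M^*$ makes all moments of $N_\infty$ finite, for any number of treatments and with nothing else known about the laws. This contains the parameter-free case of normal means $\pm\theta_0$ noted by \citet{KJB}.

\subsection{A Known Best Mean}

Suppose that the best mean is known to be $0$. The law of a treatment then determines whether it is best, so there are no confusing alternatives. If each law has a moment of some order $p>1$, accept $S$ when all its sample means are within $1/\log(n+1)$ of $0$. As in Remark \ref{R:ass}, these tests are consistent, so the model is self-certifying. With first moments only, the answer changes.

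Let $\gamma(x)=2^{-|x|}/3$ on the integers, and let $\mathcal F$ be the set of probability mass functions $f\ge\gamma/2$ with a finite first absolute moment. Take two treatments with laws in $\mathcal F$, one with mean $0$ and the other with a negative mean. Since $\KL(f,f')\le\log6+\log2\sum_x|x|f(x)$, both assumptions hold.

\begin{theorem}\label{T:mean}
This model is in Class III.
\end{theorem}

\begin{proof}
Sample means show that the model is discernible. Suppose that a rule attains the rate $O(\log n)$. We use a category argument of the kind applied to tests by \citet{DP}. Write $\mathbf 1_x$ for the point mass at $x$. The laws $u=(\gamma+\mathbf 1_{-2})/2$ and $v_L=(\gamma+\mathbf 1_{2L})/2$ have means $-1$ and $L$. For any law $f$, let $H_f(n)$ be the expected number of uses of treatment 2 among $n$ patients when the laws are $(f,u)$. For each $n$, this is continuous in $f$ in total variation.

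The mean-zero members of $\mathcal F$ form a complete metric space under the norm $\|f\|=\sum_x(1+|x|)|f(x)|$. This space is covered by the closed sets on which $H_f(n)\le C\log n$ for all $n\ge2$, for $C=1,2,\ldots$. By Baire's theorem, one of these sets contains a ball about some $f_0$. Put
\[
q=(1-t)f_0+tu,\qquad q_L=\frac{Lq+tv_L}{L+t}.
\]
Then $q$ has mean $-t$, $q_L$ has mean $0$, and $\|q_L-f_0\|=O(t)$ uniformly in $L\ge1$. Fix $t>0$ so small that every $q_L$ lies in the ball. Since $q_L\to q$ in total variation, $H_q(n)\le C\log n$ for all $n\ge2$.

Now let $u_L=(Lu+v_L)/(L+1)$. This law has mean $0$, and $\KL(u,u_L)\le1/L$. The pair $\theta=(q,u_L)$ belongs to the model, with treatment 1 inferior. Apply \eqref{E:com} to $(q,u)$ and $\theta$, with $Z$ the fraction of patients on treatment 1. For large $n$,
\[
\frac{R_\theta(n)}n\ge\exp\Big(-\frac{(C/L)\log n+\log2}{1-C n^{-1}\log n}\Big).
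\]
With $L=2C$ this gives $R_\theta(n)\ge n^{1/2-o(1)}$, a contradiction. Theorem \ref{T:class} now places the model in Class III.
\end{proof}

\subsection{Finite Almost Surely but Not in Expectation}

The following example adapts one of \citet{Cover}. Take two normal treatments with unit variance, the larger mean being rational and the smaller irrational. For each rational $q$, the parameters with best mean $q$ form a self-certifying set: accept $\{b\}$ when $|\bar X_{b,n}-q|\le n^{-1/4}$. By Theorem \ref{T:as}, some rule makes finitely many inferior allocations almost surely under every parameter.

The whole model is not self-certifying. Otherwise there would be tests on stream 1 whose acceptance probabilities $p_n(x)$ tend to $1$ at rational means $x$ and to $0$ at irrational ones. The closed sets $\{x:p_n(x)\le1/2\text{ for all }n\ge m\}$ would cover the irrationals. They contain no rational, so they are nowhere dense, and this contradicts Baire's theorem. As a submodel of the normal model, this one attains the rate $\log n$. It is therefore in Class II.

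\section{Concluding Remarks}\label{S:conc}

The expected number of applications of less effective treatments can be kept finite exactly when the best treatment can be recognized from its own responses. A rule that consults a single stream, as Method $\mathcal M$ does, thus reflects a property that the model must have whenever a finite bound exists. When the property fails, the attainable rates jump directly to $\log n$ or above. When it holds, Method $\mathcal M^*$ can be combined with any valid single-stream test at an additive cost in $\ASN$ that does not depend on the error level.

Some condition like Assumption \ref{A1} is needed for the converse. Suppose that two treatments have uniform responses on $[\mu_b,\mu_b+1]$, with unknown $\mu_1\ne\mu_2$. Sampling in pairs until the two responses differ by more than $1$ identifies the better treatment with certainty in finite expected time, although the model is not self-certifying. Our results also leave two practical matters open. The constants in Theorem \ref{T:class} are not uniform in $\theta$, and the test in Lemma \ref{L:remove} may be hard to compute. It would be useful to obtain efficient versions for specific models, and to extend the classification to covariates and delayed responses.

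\begin{thebibliography}{99}
\small
\bibitem[Agrawal et~al.(1989)]{ATA} Agrawal, R., Teneketzis, D. and Anantharam, V. (1989). Asymptotically efficient adaptive allocation schemes for controlled i.i.d.\ processes: finite parameter space. \emph{IEEE Trans. Automat. Control} 34, 258--267.

\bibitem[arXiv:2612.15875(2026)]{Eval} arXiv:2612.15875 (2026). Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values. Preprint.

\bibitem[Ashutosh et~al.(2021)]{ANKJ} Ashutosh, K., Nair, J., Kagrecha, A. and Jagannathan, K. (2021). Bandit algorithms: letting go of logarithmic regret for statistical robustness. \emph{AISTATS}.

\bibitem[Bousquet et~al.(2021)]{BHMHY} Bousquet, O., Hanneke, S., Moran, S., van Handel, R. and Yehudayoff, A. (2021). A theory of universal learning. \emph{STOC}.

\bibitem[Bubeck et~al.(2013)]{BPR} Bubeck, S., Perchet, V. and Rigollet, P. (2013). Bounded regret in stochastic multi-armed bandits. \emph{COLT}.

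\bibitem[Cover(1973)]{Cover} Cover, T. M. (1973). On determining the irrationality of the mean of a random variable. \emph{Ann. Statist.} 1, 862--871.

\bibitem[Degenne and Serr\'e(2026)]{DS} Degenne, R. and Serr\'e, G. (2026). The optimal rates of sequential testing and bandit identification. arXiv:2612.05673.

\bibitem[Dembo and Peres(1994)]{DP} Dembo, A. and Peres, Y. (1994). A topological criterion for hypothesis testing. \emph{Ann. Statist.} 22, 106--117.

\bibitem[Feldman(1962)]{Feldman} Feldman, D. (1962). Contributions to the ``two-armed bandit'' problem. \emph{Ann. Math. Statist.} 33, 847--856.

\bibitem[Garivier et~al.(2019)]{GMS} Garivier, A., M\'enard, P. and Stoltz, G. (2019). Explore first, exploit next: the true shape of regret in bandit problems. \emph{Math. Oper. Res.} 44, 377--399.

\bibitem[Graves and Lai(1997)]{GL} Graves, T. L. and Lai, T. L. (1997). Asymptotically efficient adaptive choice of control laws in controlled Markov chains. \emph{SIAM J. Control Optim.} 35, 715--743.

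\bibitem[Jun and Zhang(2020)]{JZ} Jun, K.-S. and Zhang, C. (2020). Crush optimism with pessimism: structured bandits beyond asymptotic optimality. \emph{NeurIPS}.

\bibitem[Karajgikar et~al.(2026)]{KBV} Karajgikar, V. S., Borrero, J. S. and Vogiatzis, C. (2026). Minimum information for bounded regret: greedy maximum-likelihood learning with deterministic feedback. arXiv:2612.30808.

\bibitem[Kaufmann et~al.(2016)]{KCG} Kaufmann, E., Capp\'e, O. and Garivier, A. (2016). On the complexity of best-arm identification in multi-armed bandit models. \emph{J. Mach. Learn. Res.} 17, 1--42.

\bibitem[Kundu et~al.(2025)]{KJB} Kundu, S., Jha, J. and Bhandari, S. K. (2025). Adjusting SPRT for an asymptotically efficient procedure with finite number of applications of less effective treatment. arXiv preprint.

\bibitem[Lai and Robbins(1984)]{LR84} Lai, T. L. and Robbins, H. (1984). Optimal sequential sampling from two populations. \emph{Proc. Natl. Acad. Sci. USA} 81, 1284--1286.

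\bibitem[Lai and Robbins(1985)]{LR85} Lai, T. L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. \emph{Adv. Appl. Math.} 6, 4--22.

\bibitem[Lattimore and Munos(2014)]{LM} Lattimore, T. and Munos, R. (2014). Bounded regret for finite-armed structured bandits. \emph{NIPS}.

\bibitem[Robbins(1970)]{Robbins} Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. \emph{Ann. Math. Statist.} 41, 1397--1409.

\bibitem[Simchowitz et~al.(2017)]{SJR} Simchowitz, M., Jamieson, K. and Recht, B. (2017). The simulator: understanding adaptive sampling in the moderate-confidence regime. \emph{COLT}.

\bibitem[Slivkins et~al.(2025)]{SXZ} Slivkins, A., Xu, Y. and Zuo, S. (2025). Greedy algorithm for structured bandits: a sharp characterization of asymptotic success/failure. arXiv preprint.

\bibitem[Wald(1947)]{Wald} Wald, A. (1947). \emph{Sequential Analysis}. Wiley, New York.
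\end{thebibliography}

\end{document}
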